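\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\thmtitle}[1]{\mbox{}\textup{\bf (#1):}}
\newcommand{\boldB}{\mathbf{B}}
\newcommand{\boldR}{\mathbf{R}}
\newcommand{\bR}{\bar{R}}
\newcommand{\bB}{\bar{B}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\budget}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Par}{\mathcal{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{\LARGE\bf The Convexity Horizon of the Initialization Problem for Polya Contagion Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The initialization problem for a Polya contagion network asks where to place a budget of black balls so as to minimize the average infection rate at time $n$, when every super urn initially contains red. It is convex for $n=1$. We determine how long this convexity lasts. If a black draw is always reinforced at least as much as a red draw, the objective is log-convex on every network and at every horizon. For constant reinforcements with red-to-black ratio $\rho>1$, the first horizon at which convexity fails on some network is finite, and it equals $\exp\big((\rho-1)^{-1+o(1)}\big)$ as $\rho\downarrow1$. While convexity holds, averaging an initialization over the symmetries of the instance never increases the infection rate, and polynomially many simulations solve the problem to any additive accuracy. For every fixed rational $\rho>1$ and every sufficiently large fixed horizon, there are symmetric instances with no symmetric optimizer, and the problem is NP-hard to approximate within some additive constant on networks of bounded degree. In particular, for constant positive reinforcements, a symmetry conjecture of Harrington, Alajaji and Gharesifard holds exactly when $\rho\le1$.
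\end{abstract}

\begin{IEEEkeywords}
Polya contagion networks; optimal initialization; convexity; symmetry breaking; hardness of approximation.
\end{IEEEkeywords}

\section{Introduction}

Protective resources often have to be placed in a network before an epidemic begins, although their effect is judged much later. The Polya network contagion process~\cite{HAG18} is a natural setting for this task. Each node owns an urn of red (infection) and black (healthiness) balls. At each step it draws from the union of the urns in its neighbourhood, and then adds to its own urn $\Delta_r$ red balls or $\Delta_b$ black balls, according to the colour drawn.

Harrington, Alajaji and Gharesifard~\cite{HAG20} posed the problem of choosing the initial black balls so as to minimize the average infection rate $\tI_n$ at time $n$. Their algorithm minimizes the proxy $\tI_1$, which is explicit and convex, and in their simulations its output can be overtaken by heuristics at later times. They also prove that symmetrizing an initialization along an automorphism that preserves the red balls does not increase $\tI_1$, and they conjecture the analogous statement for all $n$. The convexity results for recurring curing in~\cite{HAG19,HAG19b,HAG20} likewise concern one-step proxies. Here we ask for how long the true objective $\tI_n$ remains convex.

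The answer depends on the ratio $\rho=\Delta_r/\Delta_b$. For $\rho\le1$, convexity lasts forever (Theorem~\ref{thm:strong}). For $\rho>1$ it survives on every network, regardless of size and red initialization, for a time that is nearly exponential in $1/(\rho-1)$. More precisely, for constant reinforcements, large $n$ and an absolute constant $c>0$, Theorems~\ref{thm:weak} and~\ref{thm:break} show that
\begin{align*}
\rho\le 1+\frac{c}{\log n\,(\log\log n)^3}&\quad\Longrightarrow\quad \tI_n\text{ is convex on every network},\\
\rho\ge 1+\frac{9\log\log n}{\log n}&\quad\Longrightarrow\quad \tI_n\text{ is not convex on some network}.
\end{align*}
In the first regime the conjecture of~\cite{HAG20} holds and $\tI_n$ can be minimized directly (Proposition~\ref{prop:conseq}). In the second the conjecture fails, and for fixed $n$ and rational $\rho$ the problem is NP-hard to approximate within some additive constant (Theorem~\ref{thm:hard}). The negative results are worst-case statements, and we make no effort to keep their constants small.

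Convexity in the allocation has been studied for the mean-field SIS steady state~\cite{VMO} and for a linear opinion model~\cite{Boyd}. The closest work on a nonlinear stochastic model that we know of is that of Durocher et al.~\cite{DKPT} on seed selection in the biased voter process. They prove submodularity for a favourable bias, and NP-hardness for both directions of bias, using reductions in which the bias tends to a limit. Our decision variables are continuous, our hardness result holds for each fixed ratio $\rho>1$, and our positive result extends into the unfavourable range.

Two of our tools adapt known ideas. The arrows of Section~\ref{sec:weak} are a version of Harris's graphical representation~\cite{Harris} of the biased voter model, which appears in~\cite{DKPT} as node duplication. Lemma~\ref{lem:hessian} is a second-order form of Russo's formula~\cite{Russo}. The main estimate, Lemma~\ref{lem:path}, uses a feature specific to infinite-memory urns, namely that all past times are sampled with equal weight.

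Section~\ref{sec:model} recalls the model. Sections~\ref{sec:convex} and~\ref{sec:nonconvex} treat the convex and nonconvex regimes, and Section~\ref{sec:conclusion} concludes.

\section{Polya Network Contagion}\label{sec:model}

Consider a connected undirected graph with node set $V=\{1,\dots,N\}$. Let $\N_i'$ be the closed neighbourhood of $i$, and let $d_i=|\N_i'|$. Node $i$ starts with $R_i\ge0$ red and $B_i\ge0$ black balls, and real amounts are allowed. A bar denotes summation over a closed neighbourhood, so the super urn of $i$ starts with $\bR_i=\sum_{j\in\N_i'}R_j$ red and $\bB_i=\sum_{j\in\N_i'}B_j$ black balls. As in~\cite{HAG20}, we assume throughout that $\bR_i>0$ for all $i$.

We call $v=(i,t)$, with $t\ge1$, a \emph{site}. Its time is $t_v=t$, and its set of \emph{parents} is $\Par(v)=\N_i'\times\{1,\dots,t-1\}$. We write $\bR_v=\bR_i$ and $\bB_v=\bB_i$. Let $Z_v$ indicate that the draw of node $i$ at time $t$ is red. A red draw adds $\Delta_{r,v}$ red balls to urn $i$, and a black draw adds $\Delta_{b,v}$ black balls. These parameters are deterministic and nonnegative. Given the past, the draws at a given time are independent, and
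\begin{equation}\label{eq:draw}
\PP(Z_v=1\mid\text{past})=\frac{\bR_v+\sum_{w\in\Par(v)}\Delta_{r,w}Z_w}{\bR_v+\bB_v+\sum_{w\in\Par(v)}\big(\Delta_{r,w}Z_w+\Delta_{b,w}(1-Z_w)\big)}.
\end{equation}
The average infection rate is $\tI_n=\frac1N\sum_i\PP(Z_{i,n}=1)$. We regard it as a function of $\boldB=(B_1,\dots,B_N)$. It is rational and has no poles on $\mathbb{R}_{\ge0}^N$.

\begin{problem}\thmtitle{Initialization~\cite{HAG20}}\label{pb:init}
Given the network, the red initialization $\boldR$, a horizon $n$ and a budget $\budget>0$, minimize $\tI_n(\boldB)$ over $\boldB\in\mathbb{R}_{\ge0}^N$ with $\sum_iB_i\le\budget$.
\end{problem}

We say that the model has \emph{constant reinforcements with ratio $\rho$} if $\Delta_{r,v}=\Delta_r>0$ and $\Delta_{b,v}=\Delta_b>0$ for all $v$, and $\rho=\Delta_r/\Delta_b$. Rescaling all ball counts does not change~\eqref{eq:draw}, so in this case we take $\Delta_b=1$ and $\Delta_r=\rho=1+\epsilon$. Logarithms are natural unless a base is shown, and $C$ denotes an absolute constant that may change from line to line.

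\section{Convex Initialization Problems}\label{sec:convex}

\subsection{Strong Curing}

We begin with the case in which curing is at least as strong as infection. The reinforcements may here depend on node and time.

\begin{theorem}\thmtitle{Convexity at Every Horizon}\label{thm:strong}
If $\Delta_{r,v}\le\Delta_{b,v}$ for every site $v$, then on every network and for every $n$, the function $\tI_n$ is the Laplace transform of a nonnegative measure on $\mathbb{R}_{\ge0}^N$. In particular it is log-convex, and hence convex.
\end{theorem}

\begin{IEEEproof}
With sums over $w\in\Par(v)$, put $\Lambda_v=\bR_v+\bB_v+\sum\Delta_{b,w}$ and $W_v=\sum(\Delta_{b,w}-\Delta_{r,w})Z_w$. Since $0\le W_v<\Lambda_v$, the right side of~\eqref{eq:draw} equals
\[
\Big(\bR_v+\sum\Delta_{r,w}Z_w\Big)\sum_{m\ge0}W_v^m\Lambda_v^{-m-1}.
\]
Let $A$ be a finite set of sites whose latest time is $t$. Condition on the draws before time $t$, insert this series for each site of $A$ at time $t$, and use $Z_w^2=Z_w$. This expresses $\EE\prod_{v\in A}Z_v$ through moments of the same kind at earlier times. By induction, it is a countable sum of monomials in the variables $1/\Lambda_v$, with nonnegative coefficients that do not depend on $\boldB$.

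Each $1/\Lambda_v=\int_0^\infty e^{-s\Lambda_v}ds$ is, as a function of $\boldB$, the Laplace transform of a nonnegative measure. This class is closed under products and convergent nonnegative sums, and its members are log-convex by H\"older's inequality.
\end{IEEEproof}

\subsection{Weak Curing}\label{sec:weak}

We now take constant reinforcements with $\rho=1+\epsilon>1$. The series above then has terms of both signs, so we work with the Hessian instead. Fix $\boldB$ and $n\ge2$, consider only sites with $t_v\le n$, and set
\[
T_v=\bR_v+\bB_v+|\Par(v)|,\qquad \lambda_v=T_v+\epsilon|\Par(v)|\le\rho T_v.
\]

Each site $v$ independently generates i.i.d.\ \emph{marks}. A mark is red with probability $\bR_v/\lambda_v$ and black with probability $\bB_v/\lambda_v$. For each $w\in\Par(v)$, it is a \emph{hard arrow} to $w$ with probability $1/\lambda_v$ and a \emph{soft arrow} to $w$ with probability $\epsilon/\lambda_v$. The sequence ends with the first mark that is not a soft arrow.

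Form a directed acyclic graph whose vertices are the marks and a sink $\partial$. A red mark points to $\partial$. An arrow to $w$ points to the first mark of $w$. A soft arrow also points to the next mark of its own site. Let $Z_v=1$ if there is a path from the first mark of $v$ to $\partial$. Given the marks at earlier times, $Z_v$ is decided by the first mark of $v$ that is not a soft arrow to a parent with $Z_w=0$. The deciding marks that give $Z_v=1$ have total weight $\bR_v+\rho\sum_wZ_w$, and the others have total weight $\bB_v+\sum_w(1-Z_w)$. Thus $(Z_v)$ has the law~\eqref{eq:draw}.

Fix a site $o$ and call its first mark the \emph{root}. When $Z_o=1$, let $\mathcal C$ be the set of \emph{cut marks}, that is, marks lying on every path from the root to $\partial$. Let $\mathcal D$ be the set of unordered pairs of marks outside $\mathcal C$ that together meet every such path. When $Z_o=0$, both sets are empty.

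\begin{lemma}\label{lem:hessian}
Let $\mathbf c\in\mathbb{R}^N$, and put $y_p=\bar c_v/\lambda_v$ for each mark $p$ of a site $v$. The second derivative of $\PP(Z_o=1)$ at $\boldB$ in the direction $\mathbf c$ is
\[
\EE\Big[\Big(\sum_{p\in\mathcal C}y_p\Big)^2+\sum_{p\in\mathcal C}y_p^2-2\sum_{\{p,q\}\in\mathcal D}y_py_q\Big].
\]
\end{lemma}

\begin{IEEEproof}
Both sides are quadratic forms in $\mathbf c$, so we may assume $\mathbf c\ge0$. For $s\ge0$, the marks for $\boldB+s\mathbf c$ are obtained by turning each mark $p$ black, independently, with probability $sy_p/(1+sy_p)=sy_p-s^2y_p^2+O(s^3)$. For connectivity, this is the same as deleting $p$.

Given the graph, expand the indicator of connection as a multilinear polynomial in the deletion indicators. The coefficient of $p$ is $-1$ if $p\in\mathcal C$ and $0$ otherwise. The coefficient of $\{p,q\}$ is $1$ if $p,q\in\mathcal C$, is $-1$ if $\{p,q\}\in\mathcal D$, and is $0$ otherwise. Collecting the terms in $s^2$ gives the formula. The remainder is at most $s^3$ times a polynomial in the number of marks, which has moments of all orders.
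\end{IEEEproof}

We will show that the second term in Lemma~\ref{lem:hessian} dominates the third in expectation. We first derive two deterministic inequalities.

\begin{lemma}\label{lem:onestep}
Let $a>0$, $L\ge3$ and $\xi,\xi_1,\dots,\xi_m\ge0$. Let $x_s=1/(a+s-1)$ and $\alpha_s\ge\max\{1/L,\,ax_s\}$. Then
\[
\Big(\sum_{s=1}^mx_s\xi_s^2\Big)^2\le C\log^2L\,\Big(\sum_{s=1}^mx_s^2\xi_s^2\Big)\sum_{s=1}^m\big((\xi_s-\xi)^2+\xi^2\alpha_s\big).
\]
\end{lemma}

\begin{IEEEproof}
For $\xi=0$ this is the Cauchy--Schwarz inequality, so let $\xi>0$. Write $q=\sum x_s^2\xi_s^2$, $E=\sum(\xi_s-\xi)^2$ and $A=\sum\alpha_s\ge\alpha_1\ge1$. Let $h=\min\{m,\lceil4E/\xi^2+2A\rceil\}$, so that $\xi^2h\le4(E+\xi^2A)$. By Cauchy--Schwarz,
\[
\sum_{s\le h}x_s\xi_s^2\le\sqrt q\,\big(\sqrt E+\xi\sqrt h\big).
\]
This suffices if $h=m$.

Suppose that $h<m$. Then $E\le\xi^2h/4$ and $h\ge2A\ge m/L$. Also $a\le h$, since otherwise $\alpha_s\ge1/2$ for all $s\le h+1$, which gives $2A>h$. Hence $x_s\le2hx_h/s$ for $s>h$, and
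\[
\sum_{s>h}x_s\xi_s^2\le2\xi^2\sum_{s>h}x_s+2x_hE\le5x_h\xi^2h\log L.
\]
On the other hand, $\sqrt q\ge x_h(\xi\sqrt h-\sqrt E)\ge x_h\xi\sqrt h/2$. The last display is therefore at most $10\sqrt q\,\xi\sqrt h\log L$. Adding the two ranges of $s$ proves the claim.
\end{IEEEproof}

From now on in this subsection, let $L=\lceil20\log n\rceil$ and $\kappa=1+1/L$. Given a set $\X$ of sites, define a substochastic kernel by
\[
P(v,w)=1/T_v\quad(w\in\Par(v)),\qquad P(v,\partial)=\bR_v/T_v,
\]
for sites $v\notin\X$, with all other entries zero. Put $t_\partial=1$ and $x_v=|\bar c_v|/T_v$. For a path $\gamma=(v_0,\dots,v_l)$, let $|\gamma|=l$, let $P(\gamma)=\prod_{j<l}P(v_j,v_{j+1})$, and let
\[
X_1(\gamma)=\sum_{j<l}x_{v_j},\qquad X_2(\gamma)=\sum_{j<l}x_{v_j}^2.
\]
Paths can typically have length of order $L$, so a direct use of Cauchy--Schwarz in the next lemma would give the factor $L$ in place of $\log^2L$.

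\begin{lemma}\label{lem:path}
For every $\X$, every site $u$, and every $w$ that is an earlier site or $\partial$,
\[
\Big(\sum_{\gamma:u\to w}\kappa^{|\gamma|}P(\gamma)X_1(\gamma)\Big)^2\le\frac{C\log^2L}{t_w}\sum_{\gamma:u\to w}\kappa^{-2|\gamma|}P(\gamma)X_2(\gamma).
\]
\end{lemma}

\begin{IEEEproof}
From a site at time $t$, the kernel moves to a given earlier time with probability at most $1/(t-1)$. Summing over the sets of intermediate times gives, for $s<t=t_v$ and $\zeta>0$,
\[
\sum_{l\ge1}\zeta^l\sum_{i\in V}P^l(v,(i,s))\le\frac{\zeta}{t-1}\prod_{j=s+1}^{t-1}\Big(1+\frac{\zeta}{j-1}\Big).
\]
The right side is $1/s$ for $\zeta=1$ and $2t/(s(s+1))$ for $\zeta=2$. Consequently
\begin{equation}\label{eq:green}
\sum_{l\ge1}P^l(v,w)\le\frac1{t_w},\qquad\sum_{l\ge1}2^lP^l(v,w)\le\frac{4n}{t_w}.
\end{equation}
For $w=\partial$, the first bound holds because $P$ is substochastic, and the second follows by summing over the time of the last site visited.

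Let $K=\kappa^{-2}P$ and $\psi=1/t_w$. For sites $v$, define
\[
G(v)=\sum_{l\ge0}K^l(u,v),\qquad\varphi(v)=\sum_{l\ge1}K^l(v,w),\qquad\alpha(v)=1-\sum_{v'\in\Par(v)}K(v,v').
\]
Functions on sites are extended by zero at $\partial$. We have $K\varphi\le\varphi\le\psi$. For every function $f$ on sites,
\begin{equation}\label{eq:tele}
\sum_vG(v)\,(f-Kf)(v)=f(u).
\end{equation}
In particular $\sum_vG(v)\alpha(v)=1$. For $k=1,2$, put
\[
m_k=\sum_{\gamma:u\to w}\kappa^{-2|\gamma|}P(\gamma)X_k(\gamma)=\sum_vG(v)x_v^k\varphi(v)
=x_u^k\varphi(u)+\sum_vG(v)\sum_{v'\in\Par(v)}K(v,v')x_{v'}^k\varphi(v').
\]

Fix $v=(i,t)$ and $j\in\N_i'$, and consider the parents $v'=(j,s)$ with $1\le s<t$. The weight $K(v,v')$ does not depend on $s$. With $a=(\bR_j+\bB_j)/d_j$, the number $x_{v'}$ is a constant multiple of $1/(a+s-1)$. Moreover $\alpha(v')\ge a/(a+s-1)$ and $\alpha(v')\ge1-\kappa^{-2}\ge1/L$. So Lemma~\ref{lem:onestep} applies with $\xi=\sqrt{\varphi(v)}$ and $\xi_s=\sqrt{\varphi(j,s)}$. Applying Cauchy--Schwarz over the pairs $(v,j)$, and using $(x_u\varphi(u))^2\le\psi m_2$, we get
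\[
m_1^2\le2\psi m_2+C\log^2L\;m_2\,\Sigma,
\]
where
\[
\Sigma=\sum_vG(v)\sum_{v'\in\Par(v)}K(v,v')\Big[\big(\sqrt{\varphi(v')}-\sqrt{\varphi(v)}\big)^2+\varphi(v)\alpha(v')\Big].
\]
The second term in the bracket contributes at most $\psi\sum_{v'}G(v')\alpha(v')=\psi$. For the first term, $K\varphi\le\varphi$ implies $K\sqrt\varphi\le\sqrt\varphi$, and expanding the square bounds the inner sum by
\[
2\sqrt{\varphi(v)}\,\big(\sqrt\varphi-K\sqrt\varphi\big)(v)\le2\sqrt\psi\,\big(\sqrt\varphi-K\sqrt\varphi\big)(v).
\]
By~\eqref{eq:tele} this contributes at most $2\psi$. Hence $m_1^2\le C\psi m_2\log^2L$.

Now split the sum on the left side of the lemma by length. Paths with $|\gamma|\le L$ contribute at most $\kappa^{3L}m_1\le e^3m_1$. By Cauchy--Schwarz, the square of the remaining contribution is at most $m_2\sum_{l>L}l\kappa^{4l}P^l(u,w)$. Since $L\ge14$, we have $l\kappa^{4l}\le2^le^{-l/20}\le2^l/n$ for $l>L$. By~\eqref{eq:green}, this square is at most $4\psi m_2$.
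\end{IEEEproof}

We can now prove that convexity extends beyond $\rho=1$.

\begin{theorem}\thmtitle{Convexity up to an Exponential Horizon}\label{thm:weak}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$ and $L=\lceil20\log n\rceil$. If the reinforcements are constant with ratio
\[
\rho\le1+\frac{c_0}{L\log^3L},
\]
then on every network each $\PP(Z_{i,n}=1)$, and hence $\tI_n$, is convex in $\boldB$ on $\mathbb{R}_{\ge0}^N$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:strong} we may assume $\rho>1$. We take $c_0\le1$, so that $\rho\le\kappa$. Fix $o=(i,n)$, $\boldB$ and $\mathbf c$.

\emph{Step 1: locating the pairs in $\mathcal D$.} When $Z_o=1$, the cut marks occur in the same order on every path from the root to $\partial$. List them as $z_0,z_1,\dots$, and append $\partial$ to the list. A pair in $\mathcal D$ separates $z_a$ from $z_{a+1}$ for some $a$. In that case there is no edge from $z_a$ to $z_{a+1}$, and no single mark between them separates them. By Menger's theorem there are two internally disjoint paths $\pi,\pi'$ from $z_a$ to $z_{a+1}$. Fix such paths. Every pair in $\mathcal D$ that separates $z_a$ from $z_{a+1}$ has one mark in the interior of each.

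Let $Y(\pi)$ be the sum of $|y_q|$ over the interior marks $q$ of $\pi$. Put $\Gamma_{z_a}=Y(\pi)Y(\pi')$ for these indices $a$, and $\Gamma_p=0$ for all other marks. Then
\begin{equation}\label{eq:blocks}
\sum_{\{p,q\}\in\mathcal D}|y_py_q|\le\sum_p\Gamma_p.
\end{equation}
If $\Gamma_{z_a}>0$, then $z_a$ has two outgoing edges, so it is a soft arrow. Also $z_{a+1}$ has two incoming edges, so it is $\partial$ or the first mark of a site. Since every site is entered through its first mark, $\pi$ and $\pi'$ share no site other than those of their endpoints.

\emph{Step 2: conditioning.} Fix a position $p$ in the mark sequence of a site $u$. Starting at the root, reveal every mark that can be reached without passing through $p$, and do not reveal $p$ itself. The mark $p$ can be a cut mark only if this exploration reaches $p$ and does not reach $\partial$. Condition on such an outcome, and write $\PP'$ and $\EE'$ for the conditional probability and expectation.

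Let $\X$ be the set of explored sites earlier than $u$. No site of $\X$ leads to $\partial$. The marks of $u$ from $p$ onwards, and the marks of earlier sites outside $\X$, are independent and have their original laws. Let $P$ be the kernel associated with $\X$, and put $f_w=\PP'(Z_w=1)$ and $f_\partial=1$.

\emph{Step 3: an upper bound for $\Gamma_p$.} A mark of $v$ is soft with probability $\sigma_v=1-T_v/\lambda_v$. A path can leave $v$ for a parent $v'$ through the $k$th mark of $v$ with probability $\sigma_v^{k-1}\rho/\lambda_v$. The sum of these probabilities over $k$ is $\rho/T_v$. Weighting the $k$th term by $k|\bar c_v|/\lambda_v$, which is the contribution of $v$ to $Y$, multiplies this sum by $x_v$. The same holds for $v'=\partial$, with $\bR_v$ in place of $\rho$. Hence the expected sum of $Y$ over the paths of marks that follow a given path of sites $\gamma$ is at most $\rho^{|\gamma|}P(\gamma)X_1(\gamma)$, provided $\gamma$ avoids $\X$.

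The paths $\pi,\pi'$ avoid $\X$ and end at a site $w$ with $Z_w=1$, or at $w=\partial$. One of them begins with the soft arrow $p$, which points to a given parent $v_1$ with probability $\epsilon/\lambda_u\le\epsilon P(u,v_1)$. The other begins with the marks of $u$ after $p$, which form a fresh sequence. The two paths use distinct marks, and $Z_w$ depends on none of them. Summing over all candidate pairs and using Lemma~\ref{lem:path}, we obtain
\begin{align}
\EE'\Gamma_p&\le\epsilon\sum_wf_w\Big(\sum_{\gamma:u\to w}\kappa^{|\gamma|}P(\gamma)X_1(\gamma)\Big)^2\nonumber\\
&\le C\epsilon\log^2L\sum_w\frac{f_w}{t_w}\sum_{\gamma:u\to w}\kappa^{-2|\gamma|}P(\gamma)X_2(\gamma).\label{eq:upper}
\end{align}

\emph{Step 4: comparison with cut marks.} Let $\gamma=(v_0,\dots,v_l)$ be a path from $u$ to $w$ with $P(\gamma)>0$. Let $\mathcal E_\gamma$ be the event that $p$ is a hard arrow to $v_1$, that the first mark of $v_j$ is a hard arrow to $v_{j+1}$ for $0<j<l$, and that $Z_w=1$. For $w=\partial$, a hard arrow to $w$ means a red mark and the last condition is void. Since $\lambda_v\le\kappa T_v$,
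\[
\PP'(\mathcal E_\gamma)\ge\kappa^{-l}P(\gamma)f_w.
\]
The events $\mathcal E_\gamma$ with a given length $l$ are disjoint. On $\mathcal E_\gamma$ we have $p=z_a$ for some $a$, and $z_{a+j}$ is the first mark of $v_j$ (or is $\partial$) for $1\le j\le l$. Also $x_{v_j}\le2|y_{z_{a+j}}|$ for $0\le j<l$.

Substitute these facts into~\eqref{eq:upper}, average over the exploration, and sum over $p$. This gives
\[
\EE\sum_p\Gamma_p\le C\epsilon\log^2L\;\EE\sum_{a\le b<k}\frac{\kappa^{-(k-a)}}{t(z_k)}\,y_{z_b}^2,
\]
where $k$ ranges over the indices for which $z_k$ is a first mark or $\partial$, and $t(z_k)$ is the corresponding time.

Fix $b$. We have $\sum_{a\le b}\kappa^{-(b-a)}\le L+1$. The first marks in the list have distinct times, so the rearrangement inequality gives
\[
\sum_{k>b}\frac{\kappa^{-(k-b)}}{t(z_k)}\le1+\sum_{j\ge1}\frac{\kappa^{-j}}{j}=1+\log(L+1).
\]
Together with~\eqref{eq:blocks}, these bounds yield
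\[
\EE\sum_{\{p,q\}\in\mathcal D}|y_py_q|\le C\epsilon L\log^3L\;\EE\sum_{p\in\mathcal C}y_p^2.
\]
For $c_0\le1/(2C)$, the second derivative in Lemma~\ref{lem:hessian} is nonnegative.
\end{IEEEproof}

\subsection{Symmetry and Gradient Descent}

We record two consequences of convexity. The conclusion of part (a), for the full automorphism group, is the statement conjectured in~\cite[Section III-B]{HAG20}.

\begin{proposition}\label{prop:conseq}
Suppose that $\tI_n$ is convex on the given network, as it is under the hypotheses of Theorem~\ref{thm:strong} or~\ref{thm:weak}.
\begin{enumerate}
\item[(a)] Let $H$ be a group of automorphisms that preserve $(\bR_i)_{i\in V}$ and the reinforcements. Averaging $\boldB$ over the orbits of $H$ does not increase $\tI_n$.
\item[(b)] For $\eta\in(0,1)$, a feasible $\boldB$ whose expected value of $\tI_n$ is within $2\eta$ of the optimum of Problem~\ref{pb:init} can be found using $\lceil2N^5n^2\eta^{-4}\rceil$ simulations up to time $n$ and polynomially many arithmetic operations.
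\end{enumerate}
\end{proposition}

\begin{IEEEproof}
(a) By~\eqref{eq:draw}, $\tI_n(\boldB\circ\sigma)=\tI_n(\boldB)$ for $\sigma\in H$. Now apply Jensen's inequality.

(b) Restrict the feasible set by requiring $B_j\ge\eta\budget/N$ for all $j$. Mixing an optimizer with the uniform allocation, with weight $\eta$ on the latter, shows that this raises the minimum by at most $\eta$. Simulate a history up to time $n$ and let $\mathcal L(\boldB)$ be its probability. Then $\big(\frac1N\sum_iZ_{i,n}\big)\nabla\log\mathcal L$ is an unbiased estimate of $\nabla\tI_n$. By~\eqref{eq:draw}, each of the $Nn$ draws contributes at most $1/B_j$ in absolute value to the $j$th coordinate. The estimate thus has norm at most $N^{5/2}n/(\eta\budget)$, while the feasible set has diameter at most $\sqrt2\,\budget$.

For a convex objective, $k$ steps of projected stochastic gradient descent with averaging give expected error at most the product of these two bounds divided by $\sqrt k$~\cite{NJLS}. For the stated number of steps this is at most $\eta$.
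\end{IEEEproof}

\section{Nonconvex Initialization Problems}\label{sec:nonconvex}

Throughout this section the reinforcements are constant, with $\rho=1+\epsilon>1$. We first find a deterministic recursion in which black balls have increasing returns, and then realize it in an undirected network.

\subsection{A Concave Response}

Let $k=\lfloor\log_{16}n\rfloor$ and $\ell=k+1$. For functions on $\{0,\dots,n\}$, define the Markov operator $\mathsf Ah(t)=\frac1t\sum_{s=0}^{t-1}h(s)$ for $t\ge1$, with $\mathsf Ah(0)=h(0)$. Fix parameters $r\ge1$ and $\theta>0$. For an input $x\ge0$, let $h_0=x/(1+x)$, let $h_j(0)=0$ for $j\ge1$, and for $t\ge1$ let
\begin{align}
h_1(t)&=\frac{(1+\theta)rx+(t-1)h_0}{(1+\theta)rx+(t-1)h_0+\rho r+\rho(t-1)(1-h_0)},\label{eq:h1}\\
h_{j+1}(t)&=\frac{\mathsf Ah_j(t)}{\rho-\epsilon\,\mathsf Ah_j(t)},\qquad1\le j\le k.\label{eq:hj}
\end{align}
The number $h_j(t)$ will approximate the probability of a black draw at level $j$ and time $t$. The input acts twice, at level $0$ and again at level $1$, and the later levels expose the complementarity of these two effects.

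Put $g(x)=1-h_\ell(n)$. This function is nonincreasing. It is rational, bounded and without poles on $[0,\infty)$, and is therefore Lipschitz there.

\begin{lemma}\label{lem:concave}
There is an absolute constant $n_0\ge256$ such that, if
\begin{equation}\label{eq:super}
n\ge n_0\qquad\text{and}\qquad\rho\ge1+\frac{9\log\log n}{\log n},
\end{equation}
then $g''(0)<0$ for some integer $r\ge1$ and some rational $\theta\in(0,1/8]$.
\end{lemma}

\begin{IEEEproof}
For $t\ge1$, let $\omega(t)=(t-1)/(r+t-1)$ and $u(t)=1+\theta(1-\omega(t))$. Let $\omega(0)=u(0)=0$. For $t\ge1$, equation~\eqref{eq:h1} gives
\[
\frac{\rho h_1}{1-h_1}=x+\frac{\theta(1-\omega)x(1+x)}{1+(1-\omega)x}=ux+\theta\omega(1-\omega)x^2+O(x^3).
\]
Write $h_j=\rho^{1-j}(\alpha_jx+\beta_jx^2)+O(x^3)$. Then
\[
\alpha_1=\frac u\rho,\qquad\beta_1=\frac{\theta\omega(1-\omega)}\rho-\frac{u^2}{\rho^2},\qquad\alpha_{j+1}=\mathsf A\alpha_j,\qquad\beta_{j+1}=\mathsf A\beta_j+\epsilon\rho^{-j}\alpha_{j+1}^2.
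\]
Let $\tau$ be the state after $k$ steps of the Markov chain $\mathsf A$ started at $n$. Jensen's inequality and $\epsilon\sum_{j=1}^k\rho^{-j}=1-\rho^{-k}$ give
\[
\beta_\ell(n)\ge\EE\beta_1(\tau)+(1-\rho^{-k})\big(\EE\alpha_1(\tau)\big)^2.
\]
Put $a=\EE[\omega(\tau)(1-\omega(\tau))]\le1/4$ and choose $\theta=a/2$. We have $\operatorname{Var}u(\tau)\le\EE(u(\tau)-1)^2\le\theta^2+\PP(\tau=0)$, and hence
\begin{equation}\label{eq:beta}
\rho^2\beta_\ell(n)\ge\rho\theta a-\operatorname{Var}u(\tau)-\rho^{-k}(1+\theta)^2\ge\frac{a^2}4-\PP(\tau=0)-2\rho^{-k}.
\end{equation}

It remains to choose $r$. The inequality $\frac1t\sum_{s=1}^ts^{-1/2}\le(2\sqrt t-1)/t\le2/\sqrt{t+1}$ shows that
\[
\EE(\tau+1)^{-1/2}\le2^k(n+1)^{-1/2}\le2^{-k}.
\]
Thus $\PP(\tau\le1)\le2^{1-k}\le1/2$. If $\tau\ge2$, one of the $4k+4$ values $r=1,2,4,\dots,2^{4k+3}$ satisfies $r\le\tau-1<2r$, and for that value $\omega(\tau)(1-\omega(\tau))\ge2/9$. So some such $r$ gives $a\ge1/(36(k+1))$.

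Since $9/\log16>3$, condition~\eqref{eq:super} gives $\rho^k\ge k^3$ for large $n$. The right side of~\eqref{eq:beta} is therefore positive once $n_0$ is large enough, and $g''(0)=-2\rho^{-k}\beta_\ell(n)<0$.
\end{IEEEproof}

We now fix $n,\rho,r,\theta$ as in Lemma~\ref{lem:concave}. Constants in $O(\cdot)$ may depend on them. We also fix a rational $\delta\in(0,1]$, and a number $\mu>0$ with $1/\mu$ an integer, such that
\begin{equation}\label{eq:delta}
g''\le-6\mu\quad\text{on }[0,\delta].
\end{equation}

For an integer $M\ge2$, we build a \emph{module} from a rooted tree of clusters of nodes, with levels $0,\dots,\ell$.
\begin{itemize}
\item A cluster at level $j$ has $m_j=M^{2(\ell-j)}$ nodes and no internal edges. It is completely joined to its parent cluster.
\item The root cluster has $M$ children. Each cluster at levels $1,\dots,\ell-1$ has $M^3$ children.
\item One further node, the \emph{reservoir}, is joined to all nodes of level $0$.
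\item The reservoir has $U=(1+\theta)rm_0$ red balls, each node at level $0$ has $\rho r$, and every other node has $\rho$.
\end{itemize}
The module is attached to an outside node with no red balls, called its \emph{hub}, by joining the hub to all nodes of levels $0$ and $1$. No other edge leaves the module.

\begin{lemma}\label{lem:module}
Suppose that the hub starts with $xU$ black balls and that the module starts with at most one black ball in total. Then the average of $\PP(Z_{i,n}=1)$ over the nodes $i$ of the module is $g(x)+O(1/M)$, uniformly in $x\ge0$ and in the rest of the network.
\end{lemma}

\begin{IEEEproof}
Level $j\ge1$ has $M^{j-2}m_0$ nodes. Since $\ell\ge3$, all but a fraction $O(1/M)$ of the module lies at level $\ell$. It therefore suffices to prove the following by induction on $j$: for every $t\le n$, the black proportion in the super urn of a node at level $j$, just before draw $t$, is within $O(1/M)$ of $h_j(t)$ in $L^1$. Here $h_0(t)=h_0$.

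A node at level $0$ has $m_0/M+2$ neighbours. Up to time $n$, its super urn contains $U+O(m_0/M)$ red and $xU+O(m_0/M)$ black balls. This proves the case $j=0$.

Consider a node at level $j\ge1$, and let $H_s$ be the fraction of black draws in its parent cluster at time $s$. These $m_{j-1}\ge M^2$ draws are conditionally independent, so the induction hypothesis gives $\EE|H_s-h_{j-1}(s)|=O(1/M)$. The closed neighbourhood of the node has at most $m_{j-1}/M+2$ members outside the parent cluster. After division by $m_{j-1}$, the red and black contents of its super urn are therefore, up to nonnegative errors $O(1/M)$,
\begin{align*}
&\rho r+\rho\sum_{s=1}^{t-1}(1-H_s)\quad\text{and}\quad(1+\theta)rx+\sum_{s=1}^{t-1}H_s&&\text{if }j=1,\\
&\rho+\rho\sum_{s=1}^{t-1}(1-H_s)\quad\text{and}\quad\sum_{s=1}^{t-1}H_s&&\text{if }j\ge2.
\end{align*}
The map $(R,B)\mapsto B/(R+B)$ is Lipschitz on $\{R\ge1,\ B\ge0\}$. Comparison with~\eqref{eq:h1} and~\eqref{eq:hj} completes the induction.
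\end{IEEEproof}

\subsection{Symmetry Breaking}

Attaching many modules to a hub makes black balls placed inside the modules irrelevant. This lets us control the objective at every feasible initialization.

\begin{theorem}\thmtitle{Asymmetric Optimizers}\label{thm:break}
Suppose that the reinforcements are constant and that~\eqref{eq:super} holds. There are a network, a red initialization invariant under all its automorphisms, and a budget, for which no solution of Problem~\ref{pb:init} is invariant under all automorphisms. In particular, $\tI_n$ is not convex on this network.
\end{theorem}

\begin{IEEEproof}
Take two adjacent hubs, attach $J=M\lceil U\rceil$ modules to each, and let $\budget=\delta U$. The degree of a node determines whether it is a hub, a reservoir, or a node of a given level. Hence $\boldR$ is invariant under all automorphisms. Some automorphism exchanges the two hubs.

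Let a feasible $\boldB$ give the hubs $xU$ and $x'U$ black balls. At most $U\le J/M$ modules receive more than one black ball, so Lemma~\ref{lem:module} gives
\[
\tI_n(\boldB)=\tfrac12\big(g(x)+g(x')\big)+O(1/M).
\]
An invariant $\boldB$ has $x=x'\le\delta/2$, so its value is at least $g(\delta/2)-O(1/M)$. Giving the whole budget to one hub yields $\frac12(g(0)+g(\delta))+O(1/M)$. By~\eqref{eq:delta} this is strictly smaller for large $M$. Nonconvexity now follows from Proposition~\ref{prop:conseq}(a).
\end{IEEEproof}

Every $\rho>1$ satisfies~\eqref{eq:super} for all large $n$. Combining Theorems~\ref{thm:strong}--\ref{thm:break} with Proposition~\ref{prop:conseq}(a), and solving the two conditions on $\rho$ for $n$, answers our question.

\begin{corollary}\thmtitle{The Convexity Horizon}\label{cor:horizon}
For constant reinforcements with ratio $\rho$, let $n^*(\rho)$ be the least $n$ for which $\tI_n$ is nonconvex for some network and red initialization. Then $n^*(\rho)=\infty$ if and only if $\rho\le1$. There are absolute constants $c,C>0$ such that, for all small $\epsilon>0$,
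\[
\frac{c}{\epsilon\log^3(1/\epsilon)}\le\log n^*(1+\epsilon)\le\frac{C\log(1/\epsilon)}{\epsilon}.
\]
Both statements also hold for the least horizon at which the symmetry conjecture of~\cite{HAG20} fails.
\end{corollary}

\subsection{Hardness of Approximation}

We use the following consequence of~\cite{BK}. There is an absolute constant $\eta_0>0$ such that it is NP-hard to approximate the size of the maximum cut of a cubic graph on $\nu$ vertices within an additive error $\eta_0\nu$.

\begin{theorem}\thmtitle{Hardness at a Fixed Horizon}\label{thm:hard}
Fix constant rational reinforcements and a horizon $n$ satisfying~\eqref{eq:super}. There are constants $\eta>0$ and $d$ such that, on networks of maximum degree at most $d$ with $\boldR$ and $\budget$ part of the input, it is NP-hard to approximate the optimal value of Problem~\ref{pb:init} within $\eta$. It is also NP-hard to find a feasible initialization whose value is within $\eta$ of the optimum.
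\end{theorem}

\begin{IEEEproof}
Let $H$ be a cubic graph on $\nu$ vertices, and let $K$ and $M$ be large integer constants. Create two hubs $p,p'$ for each vertex $p$ of $H$, and join all hubs along a path. Attach $J=M\lceil U\rceil/\mu$ modules to each hub, and let $W$ be the total number of nodes in $J$ modules.

A \emph{probe} on two hubs is a node with $U$ red balls that is adjacent only to those hubs. Add $KW$ probes on each pair $(p,p')$. For each edge $pq$ of $H$, add $\mu W$ probes on $(p,q)$ and $\mu W$ probes on $(p',q')$. Let $\budget=\nu\delta U$. The network is connected, its degrees are bounded independently of $H$, and $N\le(K+7)W\nu$.

Let a feasible $\boldB$ give the hubs $p,p'$ the amounts $x_pU$ and $x_p'U$. Put $s_p=x_p+x_p'$, so that $\sum_ps_p\le\nu\delta$, and put $\phi(s)=1/(1+s)$. If a probe has at most one black ball and its hubs have $sU$ in total, its infection probability at time $n$ is $\phi(s)+O(1/U)$. At most $\nu U$ modules and probes receive more than one black ball, and together they contain at most $\nu W/M$ nodes. By Lemma~\ref{lem:module},
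\begin{equation}\label{eq:reduce}
\frac NW\,\tI_n(\boldB)=\Phi(\mathbf x)+O(K\nu/M),
\end{equation}
where
\[
\Phi(\mathbf x)=\sum_p\big(g(x_p)+g(x_p')\big)+K\sum_p\phi(s_p)+\mu\sum_{pq\in E(H)}\big(\phi(x_p+x_q)+\phi(x_p'+x_q')\big).
\]

First minimize $\Phi$ subject to $s_p=\delta$ for all $p$. Since $\phi''\le2$ and $H$ is cubic, \eqref{eq:delta} shows that $\Phi$ is then concave in each $x_p\in[0,\delta]$ separately. The minimum is thus attained with all $x_p\in\{0,\delta\}$, that is, at a cut of $H$. Its value is
\[
\Phi^*=\Phi_0-\mu\Theta\operatorname{maxcut}(H),
\]
where $\Theta=\phi(0)+\phi(2\delta)-2\phi(\delta)>0$ and
\[
\Phi_0=\nu\big(g(0)+g(\delta)+K\phi(\delta)\big)+\tfrac32\nu\mu\big(\phi(0)+\phi(2\delta)\big).
\]

Next take any feasible $\mathbf x$, and let $D=\sum_p|s_p-\delta|$. We have
\[
\phi(s)-\phi(\delta)-\phi'(\delta)(s-\delta)=\frac{(s-\delta)^2}{(1+\delta)^2(1+s)}.
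\]
Using $\phi'(\delta)<0$, $\sum_ps_p\le\nu\delta$ and Cauchy--Schwarz, we get $\sum_p\phi(s_p)\ge\nu\phi(\delta)+D^2/(8\nu)$. The point $\mathbf x$ is at $\ell^1$ distance $D$ from a point with all $s_p=\delta$. The first and third sums in $\Phi$ are together $\Lambda$-Lipschitz in $\ell^1$, with $\Lambda=\operatorname{Lip}(g)+3\mu$. Therefore
\[
\Phi(\mathbf x)\ge\Phi^*+\frac{KD^2}{8\nu}-\Lambda D\ge\Phi^*-\frac{2\Lambda^2\nu}{K}.
\]

By~\eqref{eq:reduce}, an approximation of the optimal value within $\eta$ determines $\operatorname{maxcut}(H)$ within
\[
\frac{\nu}{\mu\Theta}\Big(\frac{2\Lambda^2}K+O(K/M)+(K+7)\eta\Big).
\]
So does an initialization within $\eta$ of the optimum, since we can evaluate the rational function $\Phi$ at its hub values. Choosing $K$ large, then $M$ large, and then $\eta$ small makes this error less than $\eta_0\nu$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

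We determined how far the convexity of the one-step initialization problem extends in time. When curing is at least as strong as infection, which includes the equal reinforcements used in the initialization trials of~\cite{HAG20}, the true objective is convex at every horizon and no proxy is needed. When the reinforcements are constant and infection is stronger by a factor $1+\epsilon$, convexity and symmetrization hold on all networks up to a horizon $\exp(\epsilon^{-1+o(1)})$. At a horizon of the same form both can fail, and the problem becomes hard to approximate.

The logarithmic factors in Corollary~\ref{cor:horizon} remain to be determined. Our counterexamples use a nonuniform red initialization and very unequal degrees, and we do not know whether convexity can fail for small $\epsilon$ on regular networks with uniform $\boldR$.

\end{document}
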